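# Short Proofs of the Separation and Bias of Deep Equilibrium Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep equilibrium model (DEQ) predicts from the fixed point of a single layer. Wu, Zhang, Fang and Lin proved two separations between ReLU DEQs and fully connected networks (FNNs), and characterized the implicit bias of a diagonal linear DEQ. Their main technical argument approximates a steep function by comparing the fixed points of two maps whose Lipschitz constants are exponentially close to 1. We show that no such comparison is needed, and give self-contained proofs of all three results. (1) The general separation follows from one integral identity, with the gap improved from $1/16$ to $1/8$. (2) The steep function is approximated by ordinary linear interpolation, with a self-loop on each neuron. The width drops from $5\varepsilon^{-1}$ to $\lceil (2\varepsilon)^{-1}\rceil$, and the weight bound drops from $2\varepsilon^{-1}$ to $1$. (3) The implicit bias follows from the usual conservation law, which we also use to exclude boundary limits.

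## 1 Introduction

A deep equilibrium model [2] defines its features by an equation instead of a finite sequence of layers. Every feedforward network can be written in this form [2, 3], so it is natural to ask what the extra freedom provides.

Wu et al. [1] gave quantitative answers in three theorems. The hardest to prove is their Theorem 2. It concerns a function on $[0,1]^d$ with slope of order $2^d$, which a small DEQ with moderate weights can approximate although a shallow FNN needs exponentially large weights. Their construction imitates a bilinear fixed-point equation satisfied by the target. This takes a reparameterized DEQ, a ReLU approximation of multiplication, two perturbation lemmas for fixed points, and a separate sign analysis near the steep boundary.

Our proof uses one fact in place of these steps. For $0<\delta\le 1$ and $v\in\mathbb R$,

$$z=\sigma\big((1-\delta)z+\delta v\big)\quad\Longleftrightarrow\quad z=\sigma(v). \tag{1}$$

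Thus a self-loop lets a neuron shrink its incoming weights by the factor $\delta$ without changing its output. We can interpolate the target itself and realize the interpolant exactly.

We reprove all three theorems, under their original numbers.

1. For the general separation (Theorem 1), we define the DEQ by a recursion and test each tooth of a sawtooth against a sign function. This avoids the explicit weight matrices and the comparison of sign partitions in [1]. The ingredients are known, as explained in Section 2.
2. For the steep function (Theorem 2), Section 4.3 contains the entire DEQ construction and its verification. This is our main simplification. The FNN lower bound tacitly requires $d$ to be large, and we identify the exact threshold, $d\ge 6$.
3. For the implicit bias (Theorem 3), we give a short form of the standard argument and make the domain of the regularizer explicit.

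Statement numbers and comments on [1] refer to its submission version. We do not revisit its Propositions 1 and 2 or its Theorem 4.

**Notations.** The ReLU $\sigma(t)=\max(0,t)$ acts entrywise on vectors. The $n$-th iterate of a map $T$ is $T^{\circ n}$, and the length of an interval $I$ is $|I|$. A vector is positive if all its entries are.

## 2 Related Works

**Theory of DEQs.** El Ghaoui et al. [3] represent feedforward computations by triangular implicit models, as we do in Theorem 1. Identity (1) is a known principle: it is the scalar case of the damped forward–backward iteration that Winston and Kolter [4] use to compute equilibria. Closest in purpose is the work of Liu et al. [5]. They discuss the averaged operator $(1-\eta)y+\eta F(x)$ and show that locally Lipschitz maps are fixed points of suitably regular operators. Their characterization is nonparametric, and does not bound the width or weights of a ReLU layer. Our contribution is the observation that damping each neuron of an interpolant already proves the approximation theorem of [1].

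**Separations for Neural Networks.** The iterated tent map, the counting of affine pieces, and the restriction to lines come from Telgarsky [6, 7]. Arora et al. [8] obtain $L^1$ lower bounds by counting whole teeth on which the approximant is affine, and we follow them. We bound the error on a tooth by the classical duality device of testing against a sign function. Writing a linear interpolant as a sum of ReLUs is also standard; see [8, 9].

**Implicit Bias of Gradient Methods.** Gunasekar et al. [10] and Woodworth et al. [11] identify the limit of a flow by showing that the gradient of a potential stays in the row space of the data. Both [1] and our proof of Theorem 3 use this method.

## 3 Preliminaries of DEQ

An FNN with $h$ hidden layers computes

$$\mathbf z^0=\mathbf x,\qquad \mathbf z^i=\sigma(\mathbf W_i\mathbf z^{i-1}+\mathbf b_i)\quad(1\le i\le h),\qquad y=\mathbf W_{h+1}\mathbf z^h .$$

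It has width at most $k$, for an integer $k\ge1$, if each hidden layer has at most $k$ neurons. Following the definition in [1, Eq. (1)], its depth is $L=h+2$. The appendix of [1] instead counts $L=h+1$, and we cover that convention as well.

A DEQ of width $m$ computes $y$ from $\mathbf x\in\mathbb R^d$ through

$$\mathbf z=\sigma(\mathbf W\mathbf z+\mathbf U\mathbf x+\mathbf b),\qquad y=\mathbf A\mathbf z,\qquad \mathbf z\in\mathbb R^m. \tag{2}$$

In our constructions, $\mathbf W$ is either strictly lower triangular or satisfies $\|\mathbf W\|_2<1$. In both cases the equilibrium is unique, and iterating the layer converges to it from every starting point.

## 4 Separation on Expressivity

### 4.1 The General Separation

The first separation concerns network size and places no restriction on the weights.

**Theorem 1.** *Let $m\in\mathbb N^+$, $0<\alpha<1$ and $L\le m^\alpha$. Some DEQ of width $m$ computes a function $N_d:[0,1]^d\to[0,1]$ with the following property. Under either depth convention, every FNN $N_f$ of depth $L$ and width at most $2^{m^{1-\alpha}-2}$ satisfies*

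$$\int_{[0,1]^d}|N_d(\mathbf x)-N_f(\mathbf x)|\,\mathrm d\mathbf x\ \ge\ \frac18 .$$

The DEQ computes a sawtooth in $x_1$. Along each line in that direction, the FNN is affine on at least half of the teeth, and on such a tooth its mean error is at least $1/4$. Appendix A.1 gives the proof.

### 4.2 The Separation on a Steep Function

Put $\delta=2^{-d}$ and

$$g(t)=\frac{\delta t}{2(1+\delta-t)},\qquad t\in[0,1].$$

The target on $[0,1]^d$ is $\mathbf x\mapsto g(x_1)$, which we also denote by $g$.

**Theorem 2.**

*A. Let $d\ge6$. Suppose that an FNN $N_{\rm fnn}$ has depth $L\le C$ and width $k\le 2^{d/(2C)}$, and that $\|N_{\rm fnn}-g\|_{L^\infty([0,1]^d)}\le 1/16$. Then some entry of its weight matrices has absolute value at least $2^{d/(2C)}$. Under the convention $L=h+1$, the same holds for $d\ge 6C$.*

*B. For every $d\ge1$ and $\varepsilon>0$, some DEQ $N_{\rm deq}$ of width $\lceil(2\varepsilon)^{-1}\rceil$, with all weights and biases in $[-1,1]$, satisfies*

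$$\|N_{\rm deq}-g\|_{L^\infty([0,1]^d)}\le\varepsilon .$$

For $\varepsilon\le1/4$, part B implies the width bound $5\varepsilon^{-1}$ and the weight bound $2\varepsilon^{-1}$ of [1]. Part A is a comparison of slopes, as in [1], and is proved in Appendix A.2.1.

**Remark 1.** In [1], part A is stated for $C=O(1)$ with no explicit condition on $d$. Such a condition is necessary. For each $d\le5$ the conclusion fails for some $C$. Under the convention $L=h+1$, it fails at $d=2C$ for every integer $C\ge3$. Appendix A.2.2 gives the examples.

### 4.3 Proof of B. in Theorem 2

**Interpolate.** We have $g(0)=0$ and $g(1)=1/2$. The derivative

$$g'(t)=\frac{\delta(1+\delta)}{2(1+\delta-t)^2}$$

is positive, increasing, and at most $1/\delta$ on $[0,1]$. Let $n=\lceil(2\varepsilon)^{-1}\rceil$, define $0=t_0<\dots<t_n=1$ by $g(t_j)=j/(2n)$, and let $p$ be the piecewise linear interpolant of $g$ at these points. On $[t_{j-1},t_j]$, both $p$ and $g$ lie between $(j-1)/(2n)$ and $j/(2n)$. Hence $|p-g|\le\varepsilon$.

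The successive slopes of $p$ satisfy $0\le s_1\le\dots\le s_n\le1/\delta$. With $s_0=0$ and $c_j=s_j-s_{j-1}\in[0,1/\delta]$, we have

$$p(t)=\sum_{j=1}^n\sigma\big(c_j(t-t_{j-1})\big).$$

**Add self-loops.** Consider the DEQ

$$z_j=\sigma\big((1-\delta)z_j+\delta c_j(x_1-t_{j-1})\big)\quad(1\le j\le n),\qquad y=\sum_{j=1}^n z_j .$$

Its parameters $1-\delta$, $\delta c_j$, $-\delta c_jt_{j-1}$ and $1$ all lie in $[-1,1]$. The map $z\mapsto\sigma((1-\delta)z+\delta v)$ is a contraction. It fixes $v$ if $v\ge0$ and fixes $0$ if $v<0$, which proves (1). Therefore $z_j=\sigma(c_j(x_1-t_{j-1}))$ and $y=p(x_1)$. $\square$

**Remark 2.** The equilibrium states lie in $[0,1/2]$, so the construction does not trade large weights for large features. It does contract slowly, but this is unavoidable. Any DEQ of width $m$ with weights bounded by $B$ and $\|\mathbf W\|_2<1$ that approximates $g$ within $1/16$ satisfies $1-\|\mathbf W\|_2<8mB^2\delta$. We also note that a different choice of the nodes $t_j$ gives width $\lceil\varepsilon^{-1/2}\rceil$ in part B. Both facts are proved in Appendix A.2.2.

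## 5 The Bias on Learning Dynamics

The diagonal linear DEQ of [1] predicts $\langle\boldsymbol\beta,\mathbf x\rangle$, where $\beta_i=1/(1-w_i)$. Given data $(\mathbf X,\mathbf y)$, it is trained by the gradient flow

$$\dot{\mathbf w}=-\nabla_{\mathbf w}\,\tfrac12\|\mathbf X\boldsymbol\beta-\mathbf y\|_2^2 .$$

Call $\boldsymbol\beta$ an interpolator if $\mathbf X\boldsymbol\beta=\mathbf y$. For positive $\boldsymbol\beta$, define

$$Q(\boldsymbol\beta)=\sum_{i=1}^d\Big(\frac1{2\beta_i^2}+\frac{\beta_i}{\beta_i(0)^3}\Big),$$

and set $Q=+\infty$ elsewhere.

**Theorem 3.** *Suppose that $\boldsymbol\beta(0)$ is positive and that $\boldsymbol\beta(t)$ converges to an interpolator $\hat{\boldsymbol\beta}$. Then $\hat{\boldsymbol\beta}$ minimizes $Q$ among all interpolators. If a positive interpolator exists, then $\hat{\boldsymbol\beta}$ is positive and is the only minimizer.*

The proof is in Appendix A.3.

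**Remark 3.** The restriction to positive vectors is implicit in [1] and cannot be dropped. For $\mathbf X=(1,-1)$ and $\mathbf y=0$, the flow is stationary at $(1,1)$. Yet the formula for $Q$ tends to $-\infty$ along the interpolators $(-s,-s)$ as $s\to\infty$.

## 6 Conclusions

The two separations of [1] need only very simple equilibrium layers. A triangular layer supplies depth, and a diagonal layer supplies large effective weights. In particular, the steep target need not arise from a fixed-point equation. Our construction uses only that it increases from $0$ to $1/2$, is convex, and has slope at most $1/\delta$.

## A Proofs

### A.1 Proofs in Subsection 4.1

*Proof of Theorem 1.* Let $N_f$ have $h$ hidden layers and width $k\ge1$. The width bound forces $m^{1-\alpha}\ge2$, so $m\ge3$. Since $h+1\le L\le m^\alpha$, it also gives $(4k)^{h+1}\le2^m$.

**The DEQ.** Define linear forms in $\mathbf z$ by $r_1=z_1$ and $r_{i+1}=2r_i-2z_{i+1}$, and take

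$$z_1=\sigma(x_1),\qquad z_{i+1}=\sigma(2r_i-1)\quad(1\le i<m),\qquad y=r_m .$$

Since $r_i$ involves only $z_1,\dots,z_i$, this has the form (2) with $\mathbf W$ strictly lower triangular. At equilibrium $r_{i+1}=T(r_i)$, where $T(t)=2t-2\sigma(2t-1)$ is the tent map. Thus $N_d(\mathbf x)=\varphi(x_1)$ with $\varphi=T^{\circ(m-1)}$.

The map $T$ sends each half of $[0,1]$ affinely onto $[0,1]$. Hence $[0,1]$ splits into $2^{m-2}$ equal intervals, the *teeth*, on each of which $\varphi$ rises linearly from $0$ to $1$ and returns symmetrically to $0$.

**The FNN.** Fix $x_2,\dots,x_d$ and let $f(t)=N_f(t,x_2,\dots,x_d)$. On an interval where one layer is affine in $t$, each neuron of the next layer creates at most one breakpoint. So $f$ has at most $(k+1)^h\le2^{m-3}$ pieces. The inequality is clear for $h=0$, and for $h\ge1$ it follows from $(2k)^h\le(4k)^{h+1}/8$. Therefore $f$ is affine on at least half of the teeth.

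**The error.** On such a tooth $I$, the function $s=\operatorname{sgn}(\varphi-\frac12)$ equals $1$ on the middle half and $-1$ on the outer quarters. It has mean zero and is symmetric about the midpoint, so it is orthogonal to every affine function on $I$. Consequently,

$$\int_I|\varphi-f|\ \ge\ \int_I s\,(\varphi-f)=\int_I s\,\big(\varphi-\tfrac12\big)=\int_I\big|\varphi-\tfrac12\big|=\frac{|I|}4 .$$

Summing over these teeth gives $\int_0^1|\varphi-f|\ge1/8$. Now integrate over $x_2,\dots,x_d$. $\square$

### A.2 Proofs in Subsections 4.2 and 4.3

#### A.2.1 The Lower Bound for FNNs

*Proof of A. in Theorem 2.* Put $K=2^{d/(2C)}$, and suppose that all weights have absolute value less than $K$. Move $x_1$ from $1-\delta$ to $1$. The target increases by $(1+\delta)/4$, so the output of the FNN increases by more than $1/8$.

The first weight matrix turns this input change into a change of at most $K\delta$ per coordinate. Each later matrix multiplies that bound by at most $kK$, and $\sigma$ does not increase it. Hence

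$$K(kK)^h>\frac1{8\delta}=2^{d-3}. \tag{3}$$

Now use $h\le C-2$ and $k\le K$.

- If $k\ge2$, then $K\ge2$, and the left side of (3) is at most $K^{2C-3}=2^d/K^3\le2^{d-3}$.
- If $k=1$, the left side is at most $K^C=2^{d/2}\le2^{d-3}$, because $d\ge6$.

Both cases contradict (3). Under the other convention, $h\le C-1$ and $K\ge8$. The left side is then at most $K^{2C-1}=2^d/K\le2^{d-3}$, again a contradiction. $\square$

#### A.2.2 Remarks 1 and 2

None of the theorems depends on this subsection.

**A chord estimate.** The function $G=g+\delta/2=\frac{\delta(1+\delta)}{2(1+\delta-t)}$ has an affine reciprocal. On an interval where its endpoint values are $a$ and $b$, its chord is therefore $a+b-ab/G$. By convexity and the AM–GM inequality, the chord $\ell$ of $g$ on that interval satisfies

$$0\le\ell-g=a+b-\frac{ab}G-G\le(\sqrt b-\sqrt a)^2. \tag{4}$$

*Proof of Remark 1.* Let $t_*=(1+\delta)/(1+4\delta)$, so that $g(t_*)=1/8$. The chord of $g$ over $[t_*,1]$ has slope $S=2^{d-3}+1/2$. Put

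$$F(t)=\tfrac1{16}+S\,\sigma(t-t_*).$$

On $[0,t_*]$ we have $|F-g|\le1/16$, because $0\le g\le1/8$ there. On $[t_*,1]$, the function $F+1/16$ is the chord, and (4) bounds its distance from $g$ by

$$\Big(\sqrt{\tfrac12+\tfrac\delta2}-\sqrt{\tfrac18+\tfrac\delta2}\Big)^2\le\Big(\sqrt{\tfrac12}-\sqrt{\tfrac18}\Big)^2=\tfrac18 .$$

So $|F-g|\le1/16$ on all of $[0,1]$.

For $h\ge2$ and $k\ge1$, choose $w>0$ with $w(kw)^h=S$. Take $h$ hidden layers of $k$ neurons. Let every first-layer neuron compute $\sigma(wx_1-wt_*)$, and set all later weights to $w$. Give the last hidden layer biases $1/(16kw)$, and the intermediate layers zero biases. This FNN computes $F(x_1)$, and $w<K=2^{d/(2C)}$ whenever $S<K(kK)^h$.

For $d\le5$, take $k=1$ and $h=C-2$. Then $K^{C-1}\to2^{d/2}>S$ as $C\to\infty$, so every large integer $C$ gives a counterexample. Under the other convention, take $d=2C$, $k=K=2$ and $h=C-1$. Then $K(kK)^h=2^{d-1}>S$. $\square$

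*Proof of Remark 2.* The states are nonnegative and sum to $p(x_1)\le1/2$.

For a general DEQ as in the remark, move $x_1$ from $1-\delta$ to $1$. By (2), the change in the equilibrium satisfies $\|\Delta\mathbf z\|_2\le\|\mathbf W\|_2\|\Delta\mathbf z\|_2+\sqrt m B\delta$. The output changes by more than $1/8$, so

$$\frac18<\sqrt m B\,\|\Delta\mathbf z\|_2\le\frac{mB^2\delta}{1-\|\mathbf W\|_2}.$$

Finally, $\sqrt G$ is increasing with values in $[0,1]$. Choose the nodes $0=t_0<\dots<t_n=1$ so that the numbers $\sqrt{G(t_j)}$ are equally spaced. Then (4) gives $|p-g|\le n^{-2}$, and the rest of Section 4.3 is unchanged. $\square$

### A.3 Proofs in Section 5

*Proof of Theorem 3.* If there is no positive interpolator, then $Q=+\infty$ on all interpolators and there is nothing to prove. Otherwise, let $\boldsymbol\gamma$ be any positive interpolator.

Along the flow, $1-w_i$ is continuous and nonzero, so $\boldsymbol\beta(t)$ stays positive. With $\mathbf r=\mathbf X\boldsymbol\beta-\mathbf y$, we have $\dot w_i=-\beta_i^2(\mathbf X^T\mathbf r)_i$. Hence

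$$\frac{\mathrm d}{\mathrm dt}\beta_i^{-3}=\frac{\mathrm d}{\mathrm dt}(1-w_i)^3=3(\mathbf X^T\mathbf r)_i .$$

Since $\mathbf X(\boldsymbol\gamma-\hat{\boldsymbol\beta})=0$, the sum

$$\sum_{i=1}^d\big(\beta_i(0)^{-3}-\beta_i(t)^{-3}\big)(\gamma_i-\hat\beta_i)=\big\langle\nabla Q(\boldsymbol\beta(t)),\,\boldsymbol\gamma-\hat{\boldsymbol\beta}\big\rangle$$

has derivative zero. It vanishes at $t=0$, and therefore for all $t$.

As $t\to\infty$, any term with $\hat\beta_i=0$ would tend to $-\infty$, while the terms with $\hat\beta_i>0$ converge. Thus $\hat{\boldsymbol\beta}$ is positive, and in the limit $\langle\nabla Q(\hat{\boldsymbol\beta}),\boldsymbol\gamma-\hat{\boldsymbol\beta}\rangle=0$. Since $Q$ is strictly convex on positive vectors, $Q(\boldsymbol\gamma)>Q(\hat{\boldsymbol\beta})$ unless $\boldsymbol\gamma=\hat{\boldsymbol\beta}$. $\square$
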